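\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{assumption}{Assumption}
\newtheorem{notation}{Notation}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\lev}{lev}

\title{Quantized Adam Can Be Compressed Losslessly,\\ Unless the Server Keeps the Second Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how many bits a parameter server and $N$ workers must exchange in order to reproduce, bit for bit, the quantized weights of $T$ iterations of Adam with uncompressed communication. The answer depends on where the second moment is computed. Suppose first that every worker runs its own Adam, as in Quantized Adam of Chen, Shen, Huang and Liu. For smooth nonconvex losses with nondegenerate noise and a weight grid of spacing $h$, we show that $\widetilde\Theta(\sqrt T/h+\sqrt N hT)$ bits per weight and per worker are necessary and sufficient. The best spacing retains the convergence rate $1/\sqrt{NT}$ and needs only $\widetilde O((N/T)^{1/4})$ bits per iteration. Suppose next that Adam is applied to the averaged gradient, as in ordinary data-parallel training. We prove that every protocol then needs $\Omega(T)$ bits per weight on every link. On a sufficiently fine grid, this holds even if only the final quantized model is wanted and a small constant fraction of its weights may be wrong. On one and the same problem, the two placements cost $\widetilde O(\sqrt T)$ and $\Omega(T)$ bits.
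\end{abstract}

\section{Introduction}

Large neural networks are trained on many machines, and the traffic between the machines often limits the speed of training. The usual remedy is to compress the messages and to correct the resulting bias by error feedback \cite{seide,karimireddy}. Chen et al.\ \cite{chen} combined this remedy with Adam \cite{kingma} in the parameter-server model. In their method, each worker computes an Adam update from its own gradients and sends a quantized version of it. The server averages the updates into full-precision master weights and returns quantized weights, at which the next gradients are evaluated.

The guarantees for such methods compare convergence bounds. The compressed run has a bound of the same order as the uncompressed run, but it is a different run and returns a different model. Chen et al.\ observed, however, that the limiting error in their bound depends on the weight quantizer and not on the gradient quantizer. This suggests a stronger question.
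\begin{quote}
\emph{When the weights are quantized anyway, can gradient compression be made completely invisible, so that every quantized weight at every iteration is the one that uncompressed communication would have produced?}
\end{quote}
A protocol with this property preserves the training curve, the test accuracy and the tuning of the hyperparameters, whether or not a theory for them is available. We determine its cost. Three features of the method in \cite{chen} govern the answer.

{\bf Weight quantization.} The workers see a master weight only through the grid cell that contains it. The server therefore needs precise information only while the weight is close to a rounding threshold. The difficulty is that training attracts weights to the thresholds, where they oscillate \cite{nagel}. We bound the time spent there by the sum of the gradient norms, so that a convergence theorem yields a communication bound.

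{\bf Error feedback.} With error feedback, the server lags behind the uncompressed iterate by the average of the workers' residuals. We randomize the residuals so that they cancel, and we adapt their size to the distance from the nearest threshold. Since the run is reproduced exactly, this randomness never influences the gradients.

{\bf Local second moments.} Chen et al.\ moved Adam to the workers so that error feedback could be applied. As a result, a master weight is an average of numbers that the workers know. When Adam runs on the server, it squares the averaged gradient, and the weight depends on inner products between the gradient histories of different workers. We show that no protocol can avoid paying for these inner products.

Our contributions are the following.
\begin{itemize}
\item We give a protocol that reproduces worker-side Adam exactly, with high probability and on every input. For smooth nonconvex losses it uses $\widetilde O(\sqrt T/h+\sqrt N hT)$ bits per weight and per worker, counting both directions (Theorem~\ref{T1} and Corollary~\ref{C1}).
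\item We prove that this is optimal in $T$, $h$, $N$ and the dimension, up to logarithmic factors, among all interactive protocols (Theorem~\ref{T2}).
\item We prove that reproducing server-side Adam takes $\Omega(T)$ bits per weight on every link, on a problem whose raw gradients occupy one bit each (Theorem~\ref{T3}). The result covers every second-moment parameter from a constant close to $1$, depending on $N$, up to $1-1/T$.
\end{itemize}

\section{Related Works}

Two lines of work are relevant: compressed distributed training, and the monitoring of distributed data streams.

\subsection{Compressed Distributed Training}

Quantized Adam \cite{chen} and Efficient-Adam \cite{efficient} keep the moments on the workers. 1-bit Adam \cite{onebit} and 0/1 Adam \cite{zeroone} use a shared second moment and freeze it for long periods, because its nonlinearity interferes with error feedback. Theorem~\ref{T3} shows that, for exact reproduction, this nonlinearity obstructs all protocols. Belilovsky et al.\ \cite{replica} compare the mean updates obtained by averaging before and after the optimizer. All four compressed methods above change the run.

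Lin, Kostina and Hassibi \cite{lin} use error compensation to keep a single worker on the trajectory of unquantized gradient descent. They point out that this does not extend directly to several workers, who do not know each other's errors. Lossless floating-point codecs such as \cite{adera} shorten the representation of the transmitted numbers. The closest practical work is PULSE, by Miahi and Belilovsky \cite{pulse}, who observe that most updates disappear when the master weights are cast to low precision. They transmit the changed weights to inference workers losslessly, while their aggregation among trainers is lossy. Our results concern the aggregation itself, where no party knows the master weights.

Exact reproduction is a stronger requirement than a convergence rate. SGD with batches of $\sqrt{T/N}$ samples per worker attains the rate $1/\sqrt{NT}$ in $\sqrt{NT}$ rounds, and Theorem~\ref{T2} shows that reproducing the prescribed run costs polynomially more. Table~\ref{tab} summarizes the comparison.

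\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Method & second moment & guarantee & bits per weight and worker\\
\hline
Quantized Adam \cite{chen} & workers & convergence bound & at least $T$\\
Large-batch SGD & none & convergence bound & $\widetilde O(\sqrt{NT})$\\
PULSE \cite{pulse} & workers & exact broadcast & measured empirically\\
Theorems \ref{T1} and \ref{T2}, best grid & workers & exact run & $\widetilde\Theta(N^{1/4}T^{3/4})$\\
Theorem \ref{T3}, every protocol & server & exact run & $\Omega(T)$\\
\hline
\end{tabular}
\caption{Communication when each worker processes $T$ samples.}\label{tab}
\end{table}

\subsection{Distributed Monitoring}

Cormode, Muthukrishnan and Yi \cite{cmy} introduced the continuous monitoring of a function of distributed streams. Huang, Yi and Zhang \cite{hyz} showed that randomization saves a factor $\sqrt N$ in tracking a count. A non-monotone sum needs linear communication in the worst case \cite{abc}, but Liu, Radunovi\'c and Vojnovi\'c \cite{lrv} obtained upper and lower bounds of square-root order for random inputs such as coin flips. Felber and Ostrovsky \cite{fo} bounded the cost on any input by its \emph{variability}, the sum of its relative increments.

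Our protocol adapts these techniques, and Lemma~\ref{protocol} is a variability bound in the sense of \cite{fo}. The estimates for random inputs in those papers do not apply to training, where the gradients depend on the tracked values and push the weights toward the thresholds. This feedback produces the term $\sqrt NhT$ in both of our bounds.

The lower bounds use two further ideas. Woodruff and Zhang \cite{wz} showed that deciding a close majority of $N$ parties reveals $\Omega(N)$ bits; the variance argument in Lemma~\ref{info} is in the spirit of Braverman, Garg and Woodruff \cite{bgw}. Reductions from Gap-Hamming-Distance to frequency moments go back to \cite{iw,woodruff}, and we use the optimal lower bound of Chakrabarti and Regev \cite{cr}.

\section{Main Results}

We minimize $f:\mathbb R^d\to\mathbb R$ with a server and $N$ workers. All operations on vectors are coordinatewise. The weight quantizer is $Q_x(x)=h\lfloor x/h+1/2\rfloor$. Its \emph{thresholds} are the points of $h(\mathbb Z+\frac12)$, and $D(x)$ is the distance from a scalar $x$ to the nearest threshold. The initial point $x_1$ is known to all parties. In iteration $t$, worker $i$ draws a private sample $\xi_t^{(i)}$ and computes $g_t^{(i)}=g(\hat x_t,\xi_t^{(i)})$ at $\hat x_t=Q_x(x_t)$.

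Starting from $m_0=v_0=0$, Adam turns a sequence $(g_t)$ into updates
\begin{equation}\label{adam}
m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad v_t=(1-\gamma)v_{t-1}+\gamma g_t^2,\qquad
\delta_t=\Big[\frac{\alpha m_t}{\sqrt{v_t+\epsilon}}\Big].
\end{equation}
Here $[\cdot]$ rounds to the nearest multiple of $\zeta=T^{-2}$. This models machine precision, and makes an uncompressed update a number with $O(\log T)$ bits. We compare two runs.
\begin{itemize}
\item \emph{Worker-side Adam} applies \eqref{adam} to each sequence $(g_t^{(i)})$ and sets $x_{t+1}=x_t-\frac1N\sum_i\delta_t^{(i)}$. This is the multi-worker method of \cite{chen} without gradient compression.
\item \emph{Server-side Adam} applies \eqref{adam} to $\bar g_t=\frac1N\sum_i g_t^{(i)}$ and sets $x_{t+1}=x_t-\delta_t$.
\end{itemize}

A \emph{protocol} divides every iteration into $P$ slots, where $P$ is arbitrary. In each slot, messages may be sent in either direction on the links between the server and the workers. Private and shared coins are allowed. A message is a word of a prefix-free code, and it is charged its length plus $\lceil\log_2(PT)\rceil$ bits for a time stamp. Silence is free. We write $B_i$ for the total charge on the link of worker $i$. A protocol \emph{reproduces a run with error $\eta$} if, with probability at least $1-\eta$, all parties know $\hat x_{t+1}$ at the end of iteration $t$ for every $t\le T$.

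\begin{assumption}\label{A1}
The samples are independent and identically distributed. For all $x$ and $j$, we have $\E g(x,\xi)=\nabla f(x)$, $|g_j(x,\xi)|\le G$ and $\Var g_j(x,\xi)\ge\sigma^2>0$.
\end{assumption}

\begin{assumption}\label{A2}
The gradient $\nabla f$ is $L$-Lipschitz, and $f(x_1)-\inf f\le\Delta d$.
\end{assumption}

\begin{assumption}\label{A3}
The parameters satisfy $\alpha=\alpha_0\sqrt{N/T}$, $0\le\beta<1$, $\epsilon>0$, $1/T\le\gamma\le1$ and $T^{-1/2}\le h\le1$. The ratio $T/N$ exceeds a sufficiently large constant.
\end{assumption}

Assumption~\ref{A3} is in force throughout. With $\gamma=1/T$, it is the fixed-horizon schedule in the corollaries of \cite{chen}, with the step size scaled by $\sqrt N$. The lower bound on the variance is an addition to the assumptions of \cite{chen}; it prevents a weight from resting next to a threshold.

The letters $c,C$ and the notation $O(\cdot)$ refer to positive constants that depend only on $\alpha_0,\beta,\epsilon,G,\sigma,L,\Delta$. For $0<\eta\le1/2$ we put
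\[
\ell=\ln(dT/\eta),\qquad h_*=(NT)^{-1/4},\qquad \Lambda=\frac{\sqrt T}{h}+\sqrt N\,hT .
\]
A tilde hides powers of $\ell$.

\subsection{Second Moments on the Workers}

\subsubsection{Upper Bound}

Worker $i$ keeps the sum $w_t^{(i)}=-\sum_{u<t}\delta_u^{(i)}$, so that $x_t=x_1+\frac1N\sum_iw_t^{(i)}$. For the levels $0\le k\le K=\lceil3\log_2T\rceil$, define a resolution and a radius by
\[
\tau_k=2^k\zeta,\qquad r_k=\tau_k\sqrt{\ell/N}.
\]
Let $\lev(x)$ be the smallest $k\ge0$ with $D(x)<8r_k$. It is at most $K$ because $r_K\ge1$. At the start, worker $i$ draws $U^{(i)}$ uniformly from $\{0,2^{-K},\dots,1-2^{-K}\}$ and sends it to the server. Its counters, and the resulting estimates of $x_t$, are
\[
n_{t,k}^{(i)}=\big\lfloor w_t^{(i)}/\tau_k+U^{(i)}\big\rfloor,\qquad
y_{t,k}=x_1+\frac{\tau_k}{N}\sum_{i=1}^Nn_{t,k}^{(i)} .
\]
Reporting the changes of a counter amounts to error feedback with a randomly shifted uniform quantizer; the residual is $w_t^{(i)}-\tau_kn_{t,k}^{(i)}$. Algorithms~\ref{server} and~\ref{worker} describe one coordinate. All coordinates run in parallel, each with its own level, and an iteration takes at most two round trips.

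\begin{algorithm}[h]
\caption{Server, one coordinate}\label{server}
\begin{algorithmic}[1]
\STATE Set $k=\lev(x_1)$ and set all stored counters to $0$.
\FOR{$t=1,\dots,T$}
\STATE Store the reported counters and form $y=y_{t+1,k}$.
\IF{$2r_k<D(y)\le10r_k$}
\STATE Set $\hat x_{t+1}=Q_x(y)$.
\ELSE
\STATE Poll all workers for $w_{t+1}^{(i)}$, compute $x_{t+1}$, and set $\hat x_{t+1}=Q_x(x_{t+1})$.
\STATE Set $k=\lev(x_{t+1})$, recompute the stored counters, and send $k$ to all workers.
\ENDIF
\STATE If $\hat x_{t+1}\ne\hat x_t$, send $(\hat x_{t+1}-\hat x_t)/h$ to all workers.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Worker $i$, one coordinate}\label{worker}
\begin{algorithmic}[1]
\STATE Set $k=\lev(x_1)$ and $w_1^{(i)}=0$.
\FOR{$t=1,\dots,T$}
\STATE Compute $g_t^{(i)}$ at $\hat x_t$, obtain $\delta_t^{(i)}$ from \eqref{adam}, and set $w_{t+1}^{(i)}=w_t^{(i)}-\delta_t^{(i)}$.
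\STATE If $n_{t+1,k}^{(i)}\ne n_{t,k}^{(i)}$, report $n_{t+1,k}^{(i)}$.
\STATE If polled, send $w_{t+1}^{(i)}$ and receive the new level $k$.
\STATE Obtain $\hat x_{t+1}$ by applying the announced change, if there is one.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{T1}
For every realization of the samples, Algorithms~\ref{server}--\ref{worker} reproduce worker-side Adam with error $\eta$. Under Assumption~\ref{A1}, every link satisfies
\[
\E B_i\le C\ell^{5/2}\Big(\frac{d\sqrt T}{h}+d\sqrt N\gamma T+\sqrt N\sum_{t=1}^T\E\|\nabla f(\hat x_t)\|_1\Big).
\]
\end{theorem}

The first term pays for the thresholds that a weight meets by diffusion. The last term pays for the drift that holds it near a threshold. For smooth losses this drift is small, because the method converges.

\begin{corollary}\label{C1}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $\gamma\le h_*$. Then
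\[
\frac1T\sum_{t=1}^T\E\|\nabla f(\hat x_t)\|^2\le Cd\Big(\frac1{\sqrt{NT}}+h^2\Big)
\qquad\text{and}\qquad \E B_i\le C\ell^{5/2}d\Lambda .
\]
In particular, $h=h_*$ gives $\E B_i=\widetilde O(dN^{1/4}T^{3/4})$.
\end{corollary}

\subsubsection{Lower Bound}

\begin{theorem}\label{T2}
There is $c_0>0$ with the following property. If $\sqrt{N/T}\le h\le c_0/\sqrt N$, then there is a convex problem satisfying Assumptions~\ref{A1} and~\ref{A2}, with $G=L=\Delta=1$ and $\sigma^2=3/4$, on which every protocol that reproduces worker-side Adam with error $1/T$ has
\[
\frac1N\sum_{i=1}^N\E B_i\ge c\,d\Lambda .
\]
\end{theorem}

\begin{remark}
The range contains $h_*$ when $T\ge N^3$. Above $h_*$, a coarser grid makes exact reproduction more expensive. The gradient at the grid points next to a minimizer is then larger, and it holds the master weight closer to the threshold between them.
\end{remark}

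\subsection{Second Moment on the Server}

The \emph{linear problem with slope $\mu$} has $f(x)=\mu\sum_jx_j$ and $g(x,\xi)=\xi$, where $\xi\in\{-1,1\}^d$ has independent coordinates with mean $\mu$. The entire data of a worker consist of $dT$ bits.

\begin{theorem}\label{T3}
There are $C_1,c_1,\eta_0>0$ with the following property. Let $N\ge2$, and run server-side Adam from any $x_1$ on the linear problem with
\[
C_1\sqrt N\gamma^{1/4}\le\mu\le\frac1{2N}.
\]
Suppose that a protocol satisfies one of these conditions:
\begin{enumerate}
\item[(a)] the server outputs the sequence $(\hat x_{t,j})_{t\le T+1}$ correctly for an expected fraction at least $1-\eta_0$ of the coordinates $j$;
\item[(b)] $h\le c_1\mu/N$, and the server outputs the final weight $\hat x_{T+1,j}$ correctly for an expected fraction at least $1-\eta_0$ of the coordinates $j$.
\end{enumerate}
Then $\E B_i\ge c\,dT$ for every worker $i$.
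\end{theorem}

Thus every link carries, up to a constant factor, as many bits as the worker has data. The next corollary compares the two placements on the same problems.

\begin{corollary}\label{C2}
Fix $N\ge2$ and let $T$ be large.
\begin{enumerate}
\item[(i)] Let $\gamma\le(2C_1)^{-4}N^{-6}$. On the linear problem with $\mu=1/(2N)$ and $x_1$ uniform in $[0,h]^d$, worker-side Adam can be reproduced with $\widetilde O(d\sqrt{NT}/h)$ expected bits per link. Reproducing server-side Adam with error $\eta_0$ takes $\Omega(dT)$ expected bits per link.
\item[(ii)] Let $\gamma=1/T$. There is a convex problem satisfying Assumptions~\ref{A1} and~\ref{A2}, with constants independent of $T$ and $d$, on which reproducing server-side Adam with error $\eta_0/2$ takes $\Omega(dT)$ expected bits per link.
\end{enumerate}
\end{corollary}

\begin{remark}
For a fixed grid, part (i) separates $\sqrt T$ from $T$, and it allows a constant $\gamma$. Part (ii) shows that Corollary~\ref{C1} has no server-side analogue. Theorems~\ref{T2} and~\ref{T3} remain valid if the workers receive all their samples in advance and only the server has to answer, at the end.
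\end{remark}

\section{Proof Details}

We prove the three theorems in order, each followed by its corollary if it has one. Unless a coordinate index or a norm appears, we work with one fixed coordinate. Iteration $t$ is a \emph{flip} if $\hat x_{t+1}\ne\hat x_t$.

\subsection{Proof of Theorem \ref{T1}}

We first bound the cost on a fixed input. We then estimate the time that a weight spends near the thresholds.

\begin{notation}\label{N1}
All sequences refer to the uncompressed worker-side run. Let $\E_t$ denote expectation given the samples before iteration $t$. Put $s=T^{-1/2}$, so that $\alpha=\alpha_0\sqrt Ns$. Let $\nabla_t$ be the coordinate of $\nabla f(\hat x_t)$ under consideration, and let $D_t=D(x_t)$. With $\varphi(v)=(v+\epsilon)^{-1/2}$, define
\[
p_t=\frac1N\sum_i\varphi(v_t^{(i)})m_t^{(i)},\qquad
q_t=\frac1N\sum_i\varphi(v_{t-1}^{(i)})g_t^{(i)},\qquad
z_t=x_t-\frac{\alpha\beta}{1-\beta}p_{t-1}.
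\]
Let $\omega_t=1/T+\max_i|v_t^{(i)}-v_{t-1}^{(i)}|\le C\gamma$ and $\rho=(\alpha G/\sqrt\epsilon+\zeta)\sqrt{\ell/N}\le Cs\sqrt\ell$. Finally, put
\[
\mathcal V=\sum_{t=1}^T\min\Big\{1,\frac{\rho+|x_{t+1}-x_t|}{D_t}\Big\},\qquad
\mathcal L=\frac{\sqrt T}h+\sqrt N\sum_{t=1}^T\E\big(|\nabla_t|+\omega_t\big),
\]
where a term of $\mathcal V$ with $D_t=0$ equals $1$.
\end{notation}

\begin{lemma}\label{protocol}
Fix the samples. With probability at least $1-\eta$ over the shifts $U^{(i)}$, the protocol reproduces the run. Moreover, $\E_UB_i\le C\ell\,(\ell+\sum_{j=1}^d\mathcal V_j)$.
\end{lemma}

\begin{proof}
The uncompressed run does not depend on the shifts. Since $w_t^{(i)}/\tau_k\in2^{-K}\mathbb Z$, the variables $\tau_kn_{t,k}^{(i)}$ have means $w_t^{(i)}$. They are independent over $i$, and each lies in an interval of length $\tau_k$. Hoeffding's inequality gives $\Pr(|y_{t,k}-x_t|\ge r_k)\le2e^{-2\ell}$. Let $\mathcal E$ be the event that $|y_{t,k}-x_t|<r_k$ for all coordinates, all $k\le K$ and all $2\le t\le T+1$. Then
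\[
\Pr(\mathcal E^c)\le\frac{2(K+1)\eta^2}{dT}\le\eta .
\]

On $\mathcal E$ we argue by induction on $t$. If the quantized weights have been correct so far, the workers hold the correct $w_{t+1}^{(i)}$. A poll then gives the correct $\hat x_{t+1}$. Without a poll, $D(y)>2r_k>|y-x_{t+1}|$, so $y$ and $x_{t+1}$ lie in the same cell. This proves correctness. The acceptance test and the definition of $\lev$ also show that the level $k_t$ at the start of iteration $t$ satisfies
\begin{equation}\label{level}
D_t<11r_{k_t}.
\end{equation}
We now count the three kinds of messages on $\mathcal E$.

\emph{Reports.} A counter is monotone in $w$ and unbiased. Hence the probability that $n^{(i)}_{t+1,k}\ne n^{(i)}_{t,k}$ is at most $|\delta_t^{(i)}|/\tau_k\le\rho/r_k$. By \eqref{level}, a report requires such a change at some level with $r_k>D_t/11$. Summing over these levels bounds its probability by $\min\{1,22\rho/D_t\}$.

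\emph{Flips.} A flip implies $D_t\le|x_{t+1}-x_t|$, so it contributes $1$ to $\mathcal V$.

\emph{Polls.} Suppose that the level $k=\lev(x_{t_0})$ was set initially or by a poll, and that the next poll occurs in iteration $t_1\ge t_0$. If $k=0$, then $D_{t_1}<11r_0\le11\rho$. If $k\ge1$, then $D_{t_0}\in[4r_k,8r_k)$ and $D_{t_1+1}\notin[3r_k,9r_k]$, so $\sum_{t=t_0}^{t_1}|x_{t+1}-x_t|\ge r_k$. In both cases, \eqref{level} shows that the iterations $t_0,\dots,t_1$ contribute at least $1/11$ to $\mathcal V$. These ranges are disjoint for different polls.

Every message, with its time stamp and coordinate index, has $O(\ell)$ bits. On $\mathcal E^c$ a link carries at most $CdT$ messages, which adds $O(\ell^2)$ to the expectation.
\end{proof}

The sequence $z_t$ is the usual device for removing momentum.

\begin{lemma}\label{virtual}
We have $|p_t|\le C$ and
\begin{gather}
p_t=\beta p_{t-1}+(1-\beta)q_t+O(\omega_t),\qquad x_{t+1}=x_t-\alpha p_t+O(\alpha/T),\label{prec}\\
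z_{t+1}=z_t-\alpha q_t+O(\alpha\omega_t).\label{zrec}
\end{gather}
Under Assumption~\ref{A1}, $q_t=\Phi_t\nabla_t+\nu_t$, where $\Phi_t=\frac1N\sum_i\varphi(v_{t-1}^{(i)})\in[c,C]$ and
\[
\E_t\nu_t=0,\qquad \frac cN\le\E_t\nu_t^2\le\frac CN,\qquad \E_t\nu_t^4\le\frac C{N^2},\qquad
\Pr\big(|\nu_t|>\lambda/\sqrt N\big)\le2e^{-c\lambda^2}\quad(\lambda>0).
\]
\end{lemma}

\begin{proof}
We have $|m_t^{(i)}|\le G$ and $v_t^{(i)}\in[0,G^2]$. On this interval, $\varphi$ is Lipschitz and lies between two positive constants. Replacing $\varphi(v_t^{(i)})$ by $\varphi(v_{t-1}^{(i)})$ in $p_t$ gives the first identity. The second holds because $\zeta\le C\alpha/T$. Together they give $z_{t+1}-z_t=-\frac{\alpha}{1-\beta}(p_t-\beta p_{t-1})+O(\alpha/T)$, and hence \eqref{zrec}. Given the past, $\nu_t$ is the average of the $N$ independent, centered and bounded variables $\varphi(v_{t-1}^{(i)})(g_t^{(i)}-\nabla_t)$, each with variance at least $c$. This yields the moment bounds, and Hoeffding's inequality yields the tail bound.
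\end{proof}

The next lemma is a discrete form of Tanaka's formula. It allows the drift to depend on the past in any way.

\begin{lemma}\label{occupation}
For every $r\ge s$, we have $\E\,\#\{t\le T+1:D(z_t)\le r\}\le C(r/s)\mathcal L$.
\end{lemma}

\begin{proof}
Put $\chi_t=-\alpha\nu_t$. By the second and fourth moment bounds, there is a constant $A>1$ such that
\[
\E_t\big[\chi_t^2\,\one\{|\chi_t|\le(A-1)s\}\big]\ge cs^2 .
\]
Let $R=Ar$. If $R>h/2$, then $(r/s)\mathcal L\ge T/(2A)$ and there is nothing to prove. Otherwise, let $\psi$ be an $h$-periodic $C^1$ function with
\[
\psi''(x)=\one\{D(x)\le R\}-2R/h
\]
almost everywhere, and with $\psi'=0$ at the thresholds. Then $|\psi'|\le R$ and $\max\psi-\min\psi\le Rh$. By \eqref{zrec} and Taylor's formula,
\begin{align*}
\psi(z_{t+1})-\psi(z_t)\ge{}&\psi'(z_t)\chi_t+\tfrac12\chi_t^2\,\one\{D(z_t)\le r,\ |\chi_t|\le(A-1)s\}\\
&-\frac Rh\chi_t^2-CR\alpha(|\nabla_t|+\omega_t).
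\end{align*}
The point $z_t$ is determined by the samples before iteration $t$. Taking expectations and summing, we obtain
\[
cs^2\,\E\,\#\{t\le T:D(z_t)\le r\}\le Rh+\frac{CRs^2T}h+CR\alpha\sum_t\E(|\nabla_t|+\omega_t).
\]
Divide by $s^2$, and use $h/s\le sT/h=\sqrt T/h$ and $\alpha/s=\alpha_0\sqrt N$. The index $T+1$ adds at most $1\le\mathcal L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Choose a constant $A\ge1$ such that $\max_t|\nu_t|\le A\sqrt{\ell/N}$ with probability at least $1-1/T$. On this event, \eqref{prec} gives
\[
|p_t|\le A\sqrt{\ell/N}+C\sum_{u\le t}\beta^{t-u}(|\nabla_u|+\omega_u).
\]
The last term exceeds $1/\sqrt N$ for at most $C\sqrt N\sum_u(|\nabla_u|+\omega_u)$ values of $t$. Call $t$ \emph{calm} if $|p_{t-1}|$ and $|p_t|$ are at most $2A\sqrt{\ell/N}$. The expected number of iterations that are not calm is then at most $C\mathcal L$.

In a calm iteration, $\rho+|x_{t+1}-x_t|+|x_t-z_t|\le\rho'$, where $\rho'=Cs\sqrt\ell\ge s$. Its term in $\mathcal V$ is therefore at most
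\[
\min\Big\{1,\frac{2\rho'}{D(z_t)}\Big\}\le\sum_{k=1}^{\lceil\log_2T\rceil}2^{2-k}\,\one\{D(z_t)\le2^k\rho'\}.
\]
Lemma~\ref{occupation} now gives $\E\mathcal V\le C\ell^{3/2}\mathcal L$. Sum over the coordinates, use $\omega_t\le C\gamma$, and apply Lemma~\ref{protocol}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
The first inequality follows from the standard descent argument for biased gradients (see, e.g., \cite{biased}), which we include for completeness. In this proof all sequences are vectors. We have
\[
\|\nabla f(z_t)-\nabla_t\|^2\le L^2\|z_t-\hat x_t\|^2\le C\big(dh^2+\alpha^2\|p_{t-1}\|^2\big).
\]
Put $a_t=\E\|\nabla_t\|^2+d/N+d\gamma^2$. Smoothness, Lemma~\ref{virtual} and Young's inequality give
\[
\E f(z_{t+1})\le\E f(z_t)-c\alpha\E\|\nabla_t\|^2+C\alpha\big(dh^2+d\gamma^2+\alpha^2\E\|p_{t-1}\|^2\big)+C\alpha^2a_t .
\]
By \eqref{prec} and Jensen's inequality, $\sum_t\E\|p_t\|^2\le C\sum_ta_t$. Since $T/N$ is large, $\alpha$ is small enough for the negative term to absorb all other multiples of $\sum_t\E\|\nabla_t\|^2$. As $z_1=x_1$,
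\[
\frac1T\sum_t\E\|\nabla_t\|^2\le Cd\Big(\frac1{\alpha T}+\frac\alpha N+h^2+\gamma^2\Big)\le Cd(h_*^2+h^2).
\]
By Cauchy--Schwarz, $\sum_t\E\|\nabla_t\|_1\le CdT(h_*+h)$. Finally, $\sqrt Nh_*T=N^{1/4}T^{3/4}$ is the geometric mean of the two terms of $\Lambda$. Theorem~\ref{T1} gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

We show that a weight flips often, and that the direction of a flip is correlated with the recent noise. A transcript can have this correlation only if it carries information about many individual workers.

\begin{notation}\label{N2}
Let $x_1=0$ and $f(x)=\sum_j\phi(x_j)$, where $\phi'(x)$ is the projection of $x-h/2$ onto $[-h/2,h/2]$. Let $\xi$ be uniform on $[-1,1]^d$, and set
\begin{equation}\label{oracle}
g_j(x,\xi)=\sgn\big(\xi_j+\phi'(x_j)\big).
\end{equation}
In addition to Notation~\ref{N1}, put
\[
F_t=\sgn(\hat x_t-\hat x_{t+1}),\quad \mathcal F=\sum_{t=1}^T|F_t|,\quad
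M=\sqrt N\sum_{t=1}^T|p_tF_t|,\quad S_t=\frac1{\sqrt N}\sum_i(g_t^{(i)}-\nabla_t).
\]
Thus $F_t=0$ unless $t$ is a flip. Let $\Pi$ consist of all coins and all messages of the protocol. Let $\xi_{<t}$ be the samples of all workers in the fixed coordinate before iteration $t$, and let $\mathcal G_t$ be the $\sigma$-field generated by $\Pi$ and $\xi_{<t}$.
\end{notation}

This problem satisfies the assumptions with the stated constants. Its coordinates evolve independently, and $\nabla_t=\varsigma_th/2$ with $\varsigma_t=\sgn(\hat x_t-h/2)$. Since the gradients are $\pm1$, all workers have $v_t^{(i)}=1-(1-\gamma)^t$. Hence $\Phi_t$ is deterministic, $\sum_t\omega_t\le2$ and $\mathcal L\le C\Lambda$. We also note that $\alpha\le Ch$ and $\sqrt N\le\Lambda/\sqrt T$.

\begin{lemma}\label{flips}
We have $\E M\ge c\Lambda$ and $\E\mathcal F\le C\,\E M$, with constants that do not depend on $c_0$.
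\end{lemma}

\begin{proof}
At a flip, the midpoint $(\hat x_t+\hat x_{t+1})/2$ and all thresholds between $\hat x_t$ and $\hat x_{t+1}$ lie between $x_t$ and $x_{t+1}$. By \eqref{prec}, each such point $o$ satisfies
\begin{equation}\label{near}
|z_{t+1}-o|\le C\alpha(|p_t|+1/T).
\end{equation}
Summed over the flips, the right side is at most $C(sM+\alpha)$.

First take $\Psi_t=\varsigma_t(z_t-h/2)$. Then $\Psi_1=h/2$, $\Psi_{T+1}\ge-C\alpha$ and
\[
\Psi_{t+1}-\Psi_t=\varsigma_t(z_{t+1}-z_t)+(\varsigma_{t+1}-\varsigma_t)(z_{t+1}-h/2).
\]
The first term has conditional mean at most $-c\alpha h+C\alpha\omega_t$. The second vanishes unless the threshold $h/2$ is crossed. Thus \eqref{near} gives
\[
-C\alpha-h/2\le-c\alpha hT+C\alpha+Cs\,\E M .
\]
Since $\alpha+h\le C\alpha h\sqrt T$ and $T$ is large, we conclude that $\E M\ge c\sqrt NhT$.

Next take $\Psi_t=(z_t-\hat x_t)^2$. Because $\alpha\le Ch$, both $|z_t-\hat x_t|$ and $|\hat x_{t+1}-\hat x_t|$ are at most $Ch$. By Lemma~\ref{virtual},
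\[
\E_t(z_{t+1}-\hat x_t)^2\ge\Psi_t+c/T-C\alpha h(h+\omega_t).
\]
Moreover,
\[
\Psi_{t+1}-(z_{t+1}-\hat x_t)^2=2(\hat x_t-\hat x_{t+1})\Big(z_{t+1}-\frac{\hat x_t+\hat x_{t+1}}2\Big).
\]
Summing and using \eqref{near}, we get
\[
Ch^2\ge c-C\alpha h^2T-C\alpha h-Chs\,\E M .
\]
Each of $h^2$, $\alpha h$ and $\alpha h^2T$ is at most $C(h/h_*)^2$. Hence there is $c'>0$ such that $\E M\ge c\sqrt T/h$ whenever $h\le c'h_*$. If $h>c'h_*$, then $\sqrt NhT\ge c'^2\sqrt T/h$, and the first bound suffices. This proves $\E M\ge c\Lambda$.

At most $M$ flips have $\sqrt N|p_t|>1$. At the other flips, \eqref{near} gives $D(z_{t+1})\le Cs$. By Lemma~\ref{occupation}, $\E\mathcal F\le\E M+C\Lambda\le C\,\E M$.
\end{proof}

\begin{lemma}\label{correlation}
If the protocol has error at most $1/T$ and $c_0$ is small enough, then in every coordinate
\[
\sum_{t=1}^T\E\big(\E[S_t\mid\mathcal G_t]\big)^2\ge c\Lambda .
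\]
\end{lemma}

\begin{proof}
At a flip, $F_t$ is the sign of $x_t-x_{t+1}$. By \eqref{prec}, $F_tp_t\ge|p_tF_t|-C/T$. Put
\[
H_u=\Phi_u(1-\beta)\sum_{t=u}^T\beta^{t-u}F_t .
\]
Then $|H_u|\le C$ and $\sum_u|H_u|\le C\mathcal F$. We unroll the recursion for $p_t$ and use $\sqrt Nq_u=\Phi_u(S_u+\sqrt N\nabla_u)$. This gives
\[
M\le\sqrt N\sum_tF_tp_t+C\sqrt N\le\sum_uH_uS_u+C\sqrt Nh\,\mathcal F+C\sqrt N .
\]
Let $H'_u$ be defined in the same way from the server's output. It is a function of $\Pi$, and $H'=H$ with probability at least $1-1/T$. Since $|S_u|\le2\sqrt N$, replacing $H$ by $H'$ changes the expectation of $\sum_uH_uS_u$ by at most $C\sqrt N$. We have $\sqrt Nh\le c_0$ and $\sqrt N\le\Lambda/\sqrt T$. For small $c_0$ and large $T$, Lemma~\ref{flips} therefore yields
\[
\E\sum_uH'_u\,\E[S_u\mid\mathcal G_u]=\E\sum_uH'_uS_u\ge\tfrac12\E M,\qquad
\E\sum_u(H'_u)^2\le C(\E\mathcal F+1)\le C\,\E M .
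\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}\label{info}
With mutual information measured in nats,
\[
\E\big(\E[S_t\mid\mathcal G_t]\big)^2\le\frac2N\,I\big(\xi_t^{(1)},\dots,\xi_t^{(N)};\Pi\bigm|\xi_{<t}\big).
\]
\end{lemma}

\begin{proof}
The messages of a worker depend only on its own samples, the coins and the messages it has received. The inputs consistent with a value of $\Pi$ thus form a product set over the workers. Given $\Pi$, the workers' sample arrays are independent, and this remains true after conditioning on a part of each array.

Put $e_i=g_t^{(i)}-\nabla_t$. Since $\hat x_t$ is a function of $\xi_{<t}$, the variables $e_i$ are independent given $\mathcal G_t$. They are also independent and centered given $\xi_{<t}$ alone. Therefore
\begin{align*}
\E\big(\E[S_t\mid\mathcal G_t]\big)^2&=\E S_t^2-\E\Var(S_t\mid\mathcal G_t)\\
&=\frac1N\sum_i\big(\E e_i^2-\E\Var(e_i\mid\mathcal G_t)\big)=\frac1N\sum_i\E\big(\E[e_i\mid\mathcal G_t]\big)^2 .
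\end{align*}
As $g_t^{(i)}=\pm1$, Pinsker's inequality bounds the $i$-th summand by $2I(\xi_t^{(i)};\Pi\mid\xi_{<t})$. Mutual information is superadditive over independent variables, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Sum Lemma~\ref{info} over $t$ by the chain rule, and over the coordinates by superadditivity. With Lemma~\ref{correlation}, this gives $cNd\Lambda\le I(\xi;\Pi)$, where $\xi$ is the array of all samples. The coins are independent of $\xi$, so $I(\xi;\Pi)$ is at most the entropy of the messages. Add a direction bit and a continuation bit to each time-stamped message, and a stop bit to each link. This is a prefix-free encoding of link $i$ with at most $3B_i+1$ bits. Hence $cNd\Lambda\le\sum_i(3\E B_i+1)$. Since $\Lambda\ge\sqrt T$ is large, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}

We split the final master weight into a linear function of the samples, a quadratic function and a remainder that is almost constant. The quantized weights reveal the quadratic part, and estimating it is as hard as Gap-Hamming-Distance.

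\begin{notation}\label{N3}
All sequences now refer to server-side Adam on the linear problem. The variables $\bar g_t\in[-1,1]$ are independent with mean $\mu$. Put $\bar v_t=\E v_t$ and $e_t=v_t-\bar v_t$, and define
\begin{gather*}
X_t=x_1-\alpha\sum_{u<t}\varphi(\bar v_u)m_u,\qquad Y=-\alpha\mu\sum_{u=1}^T\varphi'(\bar v_u)e_u,\\
\mathcal R=\sum_{u=1}^T\Big(m_u\big(\varphi(v_u)-\varphi(\bar v_u)\big)-\mu\varphi'(\bar v_u)e_u\Big),\qquad
\Sigma=\frac{\alpha\mu\sqrt T}{N^{3/2}}=\frac{\alpha_0\mu}N .
\end{gather*}
\end{notation}

By \eqref{adam},
\begin{equation}\label{split}
x_{T+1}=X_{T+1}+Y-\alpha\mathcal R+O(1/T).
\end{equation}
We take $C_1\ge1$. The hypothesis on $\mu$ and the bound $\gamma\ge1/T$ give
\begin{equation}\label{scales}
\mu\ge C_1\sqrt N\,T^{-1/4},\qquad \sqrt\gamma\le\frac{\mu^2}{C_1^2N},\qquad
\alpha\le\alpha\sqrt{\gamma T}\le\frac{\Sigma}{C_1^2}.
\end{equation}

\begin{lemma}\label{remainder}
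We have $\E e_t^2\le\gamma$ and $\Var\mathcal R\le C\gamma T$. For deterministic numbers $\lambda_u$,
\begin{equation}\label{linear}
\E\Big(\sum_u\lambda_u(m_u-\mu)\Big)^2\le C\sum_u\lambda_u^2 .
\end{equation}
\end{lemma}

\begin{proof}
The first bound follows from $e_t=\gamma\sum_{u\le t}(1-\gamma)^{t-u}(\bar g_u^2-\E\bar g_u^2)$ and independence. For \eqref{linear}, write
\[
m_u-\mu=(1-\beta)\sum_{k\le u}\beta^{u-k}(\bar g_k-\mu)-\beta^u\mu .
\]
Apply Young's convolution inequality to the coefficients of the independent variables $\bar g_k-\mu$, and Cauchy--Schwarz to the deterministic part.

To bound the variance, replace one $\bar g_t$ by an independent copy $\tilde g_t$, and mark the new sequences by a tilde. Nothing changes before time $t$. For $u\ge t$,
\begin{gather*}
|m_u-\tilde m_u|\le2\beta^{u-t},\qquad v_u-\tilde v_u=\gamma(1-\gamma)^{u-t}(\bar g_t^2-\tilde g_t^2),\\
\varphi(v_u)-\varphi(\tilde v_u)=(v_u-\tilde v_u)\big(\varphi'(\bar v_u)+O(|e_u|+|\tilde e_u|)\big).
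\end{gather*}
The $u$-th term of $\mathcal R-\tilde{\mathcal R}$ equals
\[
(m_u-\tilde m_u)\big(\varphi(\tilde v_u)-\varphi(\bar v_u)\big)+m_u\big(\varphi(v_u)-\varphi(\tilde v_u)\big)-\mu\varphi'(\bar v_u)(v_u-\tilde v_u).
\]
Consequently,
\begin{align*}
|\mathcal R-\tilde{\mathcal R}|\le{}&C\sum_{u\ge t}\big(\beta^{u-t}+\gamma(1-\gamma)^{u-t}\big)(|e_u|+|\tilde e_u|)\\
&+\Big|\sum_{u\ge t}\gamma(1-\gamma)^{u-t}\varphi'(\bar v_u)(m_u-\mu)\Big| .
\end{align*}
The first term has $L^2$ norm at most $C\sqrt\gamma$ by the triangle inequality, and so does the second by \eqref{linear}. The Efron--Stein inequality bounds $\Var\mathcal R$ by half the sum over $t$ of $\E(\mathcal R-\tilde{\mathcal R})^2$, which is at most $C\gamma T$.
\end{proof}

\begin{lemma}\label{decode}
For every $\varepsilon>0$, the following holds if $C_1$ is large enough and $c_1$ is small enough. From the sequence $(\hat x_u)_{u\le T+1}$ one can compute an index $t$ and a number $o$ such that
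\[
\Pr\big(|o-X_t+\alpha\E\mathcal R-Y|>\varepsilon\Sigma\big)\le\varepsilon/2 .
\]
If $h\le c_1\mu/N$, then $\hat x_{T+1}$ alone suffices.
\end{lemma}

\begin{proof}
By \eqref{split}, \eqref{scales} and Lemma~\ref{remainder},
\begin{equation}\label{final}
\E|x_{T+1}-X_{T+1}+\alpha\E\mathcal R-Y|\le C\Sigma/C_1^2 .
\end{equation}
If $h\le c_1\mu/N$, take $t=T+1$ and $o=\hat x_{T+1}$. Then $|o-x_{T+1}|\le c_1\Sigma/\alpha_0$, and Markov's inequality proves the claim.

For general $h\le1$, we use a late flip to locate the master weight. Let $A\ge1$ be a constant, to be chosen before $C_1$, and put
\[
W=\Big\lceil A\Big(\frac1{\mu^2}+\frac1{\alpha\mu}\Big)\Big\rceil,\qquad J=\{T-W+1,\dots,T\}.
\]
By \eqref{scales}, $W\le T$ for large $C_1$, and $W\mu\le CA\sqrt{T/N}$. For all $t\in J$,
\begin{equation}\label{window}
|(x_{T+1}-X_{T+1})-(x_t-X_t)|\le\mathcal D:=C\alpha\sum_{u\in J}|e_u|+\frac1T .
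\end{equation}
Lemma~\ref{remainder} and \eqref{scales} give
\[
\E\mathcal D\le C\alpha W\sqrt\gamma\le\frac{C\alpha W\mu^2}{C_1^2N}\le\frac{CA}{C_1^2}\,\Sigma .
\]

By \eqref{linear}, $X_{T-W+1}-X_{T+1}$ is the sum of a deterministic number, which is at least $c\alpha\mu W$, and a variable of $L^2$ norm at most $C\alpha\sqrt W\le C\alpha\mu W/\sqrt A$. Also $\E\mathcal D\le C\alpha\mu W/C_1^2$. With probability at least $1-C/A-C/C_1^2$, we therefore have
\[
x_{T-W+1}-x_{T+1}\ge c\alpha\mu W/2\ge cA/2 .
\]
For large $A$ this exceeds $h$, so $J$ contains a flip. Let $t$ be the last flip in $J$, and let $o=(\hat x_t+\hat x_{t+1})/2$; if there is none, choose $t$ and $o$ arbitrarily. At a flip, $|o-x_t|\le|x_{t+1}-x_t|\le C\alpha\le C\Sigma/C_1^2$. Combine this with \eqref{final}, \eqref{window} and Markov's inequality. Taking first $A$ and then $C_1$ large proves the lemma.
\end{proof}

We use the following published result, written in terms of inner products. It concerns the standard two-party model, in which silence is not available.

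\begin{lemma}[{Chakrabarti and Regev \cite[Theorem 2.7]{cr}}]\label{ghd}
There is an absolute constant $\varepsilon_0>0$ with the following property. Let Alice and Bob hold independent uniform vectors $\mathbf a,\mathbf b\in\{-1,1\}^n$. A deterministic protocol must answer $+$ if $\langle\mathbf a,\mathbf b\rangle\ge2\sqrt n$ and $-$ if $\langle\mathbf a,\mathbf b\rangle<-2\sqrt n$. If it errs with probability at most $\varepsilon_0$, then it communicates $\Omega(n)$ bits in the worst case.
\end{lemma}

Fix a worker $i$. Alice holds its samples, and Bob holds the samples of the other workers. In one coordinate, write $a_t=\xi_t^{(i)}$ and $b_t=\sum_{i'\ne i}\xi_t^{(i')}$. Expanding $e_u$ in the definition of $Y$ gives
\[
Y=\alpha\mu\sum_{t=1}^T\kappa_t(\bar g_t^2-\E\bar g_t^2),\qquad
\kappa_t=\sum_{u=t}^T\gamma(1-\gamma)^{u-t}|\varphi'(\bar v_u)| .
\]
The weights $\kappa_t$ are deterministic. Since $\gamma\ge1/T$, they lie in $[c,C]$ for $t\le T/2$. From $N^2\bar g_t^2=1+b_t^2+2a_tb_t$ we get
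\begin{equation}\label{YZ}
Y=\frac{2\Sigma}{\sqrt{NT}}\,Z+(\text{a number known to Bob}),\qquad Z=\sum_{t=1}^T\kappa_ta_tb_t .
\end{equation}

\begin{lemma}\label{embed}
There is a constant $\varepsilon>0$ with the following property. Let $N\ge2$ and $0\le\mu\le1/(2N)$. Suppose that a randomized two-party protocol gives Bob estimates $\hat Z_1,\dots,\hat Z_d$ with
\[
\frac1d\sum_{j=1}^d\Pr\big(|\hat Z_j-Z_j|>\varepsilon\sqrt{NT}\big)\le\varepsilon .
\]
Then its expected communication is at least $c\,dT$.
\end{lemma}

\begin{proof}
We plant a uniform instance of Lemma~\ref{ghd} among the samples.

\emph{Eligible times.} Generate each sample as a fair sign with probability $1-\mu$, and as $+1$ otherwise. In a given coordinate, call $t$ \emph{fair} if all $N$ samples were generated as fair signs. This has probability at least $1/2$. At a fair time, $\E b_t^2=N-1$ and $\E b_t^4\le3(N-1)^2$. The Paley--Zygmund and Chebyshev inequalities then give $\sqrt N/2\le|b_t|\le5\sqrt N$ with probability at least $\frac1{12}-\frac1{25}$. If also $t\le T/2$, this implies $\kappa_t|b_t|\in[c\sqrt N,C\sqrt N]$.

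For $\varepsilon_1\in(0,1)$, cover this range by $C/\varepsilon_1$ intervals of the form $[\lambda,(1+\varepsilon_1)\lambda]$ with $\lambda\ge c\sqrt N$. For one of them, the expected number of fair $t\le T/2$ with $\kappa_t|b_t|$ in the interval is at least $c\varepsilon_1T$. Fix this $\lambda$, call such times \emph{eligible}, and let $n_0=\lfloor c\varepsilon_1T/2\rfloor$. Different times are independent. By Chebyshev's inequality, a coordinate has fewer than $n_0$ eligible times with probability at most $C/(\varepsilon_1T)$.

\emph{Planting.} Let $n=n_0d$, and split $\mathbf a,\mathbf b$ into blocks $\mathbf a_j,\mathbf b_j$ of length $n_0$. With shared coins, the players generate all samples as above, together with independent uniform signs $\pi_1,\dots,\pi_d$. If coordinate $j$ has at least $n_0$ eligible times, they modify the first $n_0$ of them. Alice overwrites her samples with $\mathbf a_j$. At each of these times, Bob negates all his samples if necessary, so that the signs of the $b_t$ form the vector $\pi_j\mathbf b_j$.

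The joint law of the samples is unchanged. Indeed, given the fair times and all $|b_t|$, at each eligible time $a_t$ is a uniform sign and Bob's vector is symmetric, independently of each other and of the other times and coordinates. The players run the given protocol on the modified samples.

\emph{One block.} Put $I_j=\langle\mathbf a_j,\pi_j\mathbf b_j\rangle$. In a planted coordinate, the unmodified times contribute a number $Z_j^0$ known to Bob, and
\[
Z_j=Z_j^0+\lambda I_j+E_j .
\]
Given the shared coins, $E_j$ is a sum of $n_0$ independent signs with coefficients at most $\varepsilon_1\lambda$. Its conditional second moment is thus at most $\varepsilon_1^2\lambda^2n_0$. Let $\hat I_j$ be the projection of $(\hat Z_j-Z_j^0)/\lambda$ onto $[-A\sqrt{n_0},A\sqrt{n_0}]$, where $A$ is a constant. In an unplanted coordinate let $\hat I_j=0$.

Call $j$ \emph{bad} if it is unplanted or $|\hat Z_j-Z_j|>\varepsilon\sqrt{NT}$. Since $\E I_j^4\le3n_0^2$, projecting $I_j$ onto the same interval changes it by at most $3n_0/A^2$ in mean square. The projection is $1$-Lipschitz, so
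\[
\E(\hat I_j-I_j)^2\le\frac{6n_0}{A^2}+4\varepsilon_1^2n_0+\frac{4\varepsilon^2NT}{\lambda^2}+8A^2n_0\Pr(j\text{ is bad}).
\]
Choose $A$ large and $\varepsilon_1$ small, then $\varepsilon$ small, and then $T$ large. Since $NT/\lambda^2\le Cn_0/\varepsilon_1$, we obtain $\sum_j\E(\hat I_j-I_j)^2\le\varepsilon_0n$.

\emph{All blocks.} The family $(\mathbf a_j,\pi_j\mathbf b_j)_{j\le d}$ is independent of $\pi$. The errors $\hat I_j-I_j$ are functions of this family and of the other coins, so they are jointly independent of $\pi$. Hence
\[
\E\Big(\sum_j\pi_j\hat I_j-\langle\mathbf a,\mathbf b\rangle\Big)^2=\sum_j\E(\hat I_j-I_j)^2\le\varepsilon_0n .
\]
Bob announces the sign of $\sum_j\pi_j\hat I_j$. By Chebyshev's inequality, this solves the problem of Lemma~\ref{ghd} with error at most $\varepsilon_0/4$. Stop the protocol once it exceeds $2/\varepsilon_0$ times its expected communication, which adds at most $\varepsilon_0/2$ to the error. Then fix the coins. Lemma~\ref{ghd} shows that the expected communication is $\Omega(n)\ge c\,dT$.
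\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Take $\varepsilon$ from Lemma~\ref{embed}, take $C_1,c_1$ from Lemma~\ref{decode}, and set $\eta_0=\varepsilon/2$. Alice simulates worker $i$, and Bob simulates the server and the other workers.

They skip the silent slots as follows. Each runs their side forward on the assumption that nothing arrives on link $i$, and announces the first slot in which they would send on it, if there is one. They move to the earlier of the two slots, exchange its messages, and repeat. The time stamps of these messages pay for the announcements up to a constant factor. The simulation thus costs $O(B_i+1)$ bits in the standard model.

In every coordinate, Bob computes $t$ and $o$ of Lemma~\ref{decode} from the server's output and sends $t$ to Alice. The number $X_t-x_1$ is a linear function of the samples with known coefficients. Alice returns her share of it with error at most $1/T\le\varepsilon\Sigma$. This takes $O(d\log T)$ bits in total. Bob now knows $Y_j$ to within $2\varepsilon\Sigma$, except in an expected fraction $\eta_0+\varepsilon/2=\varepsilon$ of the coordinates. By \eqref{YZ}, he then knows $Z_j$ to within $\varepsilon\sqrt{NT}$. Lemma~\ref{embed} gives $C(\E B_i+d\log T)\ge c\,dT$, and the theorem follows because $T$ is large.
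\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
(i) The condition on $\gamma$ makes $\mu=1/(2N)$ admissible in Theorem~\ref{T3}, whose proof allows $x_1$ to be part of the shared coins. For worker-side Adam on the linear problem, $x_t-x_1$ is independent of $x_1$. Hence $D_t$ is uniform on $[0,h/2]$. Also $\rho+|x_{t+1}-x_t|\le C\alpha\sqrt\ell$. Integrating over $D_t$ gives $\E\mathcal V\le C\ell^{3/2}\alpha T/h$, and Lemma~\ref{protocol} gives the upper bound.

(ii) Take $x_1=0$ and $\mu=C_1\sqrt N\,T^{-1/4}$, which is admissible for large $T$. Identity \eqref{zrec} applies to server-side Adam, viewed as a single worker with gradients $\bar g_t$. On the linear problem, Doob's inequality then gives $\E\max_t|x_t|\le C\alpha(\mu T+\sqrt T)\le C\alpha\mu T$. So there is $H\le C\alpha\mu T$ such that each coordinate satisfies $\max_t|\hat x_t|\le H$ with probability at least $1-\eta_0/2$.

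Let $f(x)=\sum_j\phi(x_j)$ with $\phi'(x)=\min\{\mu,\max\{0,x+H+\mu\}\}$, and use the oracle \eqref{oracle}. This loss is convex and $1$-smooth, and $f(0)-\inf f\le d\mu(H+\mu)\le CN^{3/2}d$. With private coins, a worker can turn each sign of the linear problem into a uniform variable $\xi_j$ for which $\sgn(\xi_j+\mu)$ is that sign. Under this coupling, the two runs agree in every coordinate with $\max_t|\hat x_t|\le H$. A protocol with error $\eta_0/2$ for the new problem therefore satisfies condition (a) of Theorem~\ref{T3}.
\end{proof}

\section{Conclusions}

When the weights are quantized and Adam runs on the workers, the uncompressed run can be reproduced exactly with $\widetilde\Theta(\sqrt T/h+\sqrt NhT)$ bits per weight and per worker. When Adam runs on the server, a linear number of bits is necessary, on fine grids even for the final model alone. The placement of the moments in Quantized Adam, which was chosen to accommodate error feedback, thus changes the communication complexity of exact training.

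The results are asymptotic, and we have not tested the protocol experimentally. Its constants depend on $\epsilon$, $1-\beta$ and $\sigma$, and it saves bits rather than rounds. The cost bounds assume identically distributed workers, a constant step size and a uniform grid. The sharp dependence on the momentum and the cost for heterogeneous data remain open.

\end{document}
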